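# A Brownian Barrier for State-Dependent Fractional White Noises in Neural Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural stochastic differential equation can learn the roughness of its noise through a Hurst function of time. We study what happens when the Hurst function $h$, like the drift and the diffusion $\sigma$, depends on the state. The noise is the Riemann–Liouville family generated by one Brownian motion, and the coefficients are smooth and bounded with bounded derivatives.

We find that the surface $\{h=1/2\}$ becomes a reflecting wall. Suppose that the diffusion is uniformly transversal to this surface and that $h\ge1/2$ initially. Then, in any dimension, the Euler and Wong–Zakai solvers converge to one process, which never enters the rough region $\{h<1/2\}$. At the wall, $h(X_t)-1/2$ behaves as a Bessel process of dimension $3/2$, whatever the coefficients. Once the wall is reached, the contact times have Hausdorff dimension $1/4$. With $N$ steps the error is at most $(\log N)^{-1+o(1)}$ in probability, and this exponent is sharp for a start on the wall.

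When $\inf h>1/3$, subtracting an explicit divergent drift removes the wall. The corrected solvers converge at a polynomial rate, together with all their derivatives in the network parameters.

## 1 Introduction

Many systems are noisy in a way that depends on where they are. A particle in a cell can move persistently in one compartment and anti-persistently in another. Neural stochastic differential equations (SDEs) routinely let the state control the size of the noise. It is natural to let the state control its roughness too.

Tong, Nguyen-Tang, Tran and Choi [24] made roughness learnable. They drive a neural SDE by a Riemann–Liouville process, represent its Hurst exponent by a network $h(t;\theta)$, and train through a fixed-step solver. The learned exponent is free to move across the Brownian value $1/2$. Their convergence theorem concerns a constant exponent in $(1/3,1/2)$.

Giving the Hurst network the state as an input is a small change to such a solver. At each step, the state selects an exponent and then moves by an increment of the corresponding noise. In this paper we identify the continuous-time model that this solver defines. One might expect a process that is rough where $h<1/2$ and smooth where $h>1/2$. Instead, the process is reflected when its noise becomes Brownian.

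The cause is a drift that does not appear in the equation. Consider one dimension, unit diffusion and $h(x)=1/2+x$, at a small position $y>0$. Up to a factor close to one, a Brownian impulse of age $r$ has displaced the state by $r^y$, and it contributes $yr^{y-1}$ to the velocity. The displacement changes the exponent with which the same impulse is read. This suggests the mean velocity

$$\int_0^1 r^y\,\partial_y\big(yr^{y-1}\big)\,dr=\frac1{4y},$$

which is the drift of a Bessel process of dimension $3/2$. The calculation is only a heuristic, but our theorems confirm its conclusion.

We make three contributions, all for smooth bounded coefficients with bounded derivatives.

- For $\inf h>1/3$, we construct a renormalized equation whose noise has exponent $h(X_t)$ on both sides of $1/2$. We give explicit solvers for it whose derivatives of every order converge (Theorem 1).
- Under a transversality condition, and for a start in $\{h\ge1/2\}$, we prove that the uncorrected solvers converge to a process confined to that set. We characterize this process as the unique adapted solution of a singular equation and determine the rate (Theorem 2).
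- Under the same conditions, we identify the universal behavior of this process at the wall (Theorem 3).

## 2 Related work

**Variable Hurst exponents** Multifractional Brownian motion [17] has a deterministic exponent $h(t)$. The version obtained by summing increments with a frozen exponent appears in [7]. The dependence of such processes on the joint law of the fractional family is studied in [23], and random exponents in [1].

Two forms of feedback have been constructed. Self-regulating processes [3] solve a fixed-point equation at each time. Self-exciting processes [13] attach an exponent to each impulse when it is emitted, which gives an Itô–Volterra equation. In our model the current state selects the exponent of the velocity, and our results do not apply to those two models. For time-changed Markov processes with a variable exponent, mass can accumulate where the exponent is smallest [22]. The drift found here points toward larger exponents.

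**Dependence on the Hurst parameter** Smoothness of fractional Brownian motion in $H$ is proved in [14]. See [15] for the dependence of SDEs on a constant $H$, and [9] for the resulting errors in neural models with $H>1/2$. Theorem 1 gives derivatives of all orders for multidimensional equations with multiplicative noise, for exponents above $1/3$.

**Renormalization and reflection** Divergent Lévy areas and their counterterms appear in [6] and, for a Brownian motion paired with its fractional integral, in [4]. The corrected Euler scheme for constant $H\in(1/3,1/2)$ is analyzed in [16]. Our construction of the lift follows the same principle of subtracting a mean.

Reflected rough equations are well posed in one dimension [10], where penalization converges [19]. In higher dimensions uniqueness can fail [12]. In these works the boundary is imposed, whereas here the noise creates it. We are not aware of an earlier result of that kind for a state-dependent Hurst exponent.

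## 3 Background

### 3.1 White noise

Let $W$ be an $m$-dimensional Brownian motion on $[0,1]$ with its usual filtration $(\mathcal F_t)$. For $H\in(0,1)$ put

$$B_t(H)=\int_0^tK_H(t-s)\,dW_s,\qquad K_H(r)=\frac{r^{H-1/2}}{\Gamma(H+1/2)}\mathbb 1\{r>0\}.\tag{1}$$

We use the version that is continuous in $t$ and smooth in $H$. Note that $B(1/2)=W$. Increments are written $B_{s,t}=B_t-B_s$.

### 3.2 Rough flows

Let $E$ be a Banach space, equip $E\otimes E$ with the projective norm, and fix $\alpha\in(1/3,1/2)$. We use $\alpha$-Hölder rough paths $\mathbf B=(B,\mathbb B)$ and their distance $\varrho_\alpha$ as in [11]. The following facts are standard; see [11, Chapter 8] and [2, 8].

Let $j\ge2$, and let $\mu:\mathbb R^n\to\mathbb R^n$ and $F:\mathbb R^n\to\mathcal L(E,\mathbb R^n)$ be of class $C_b^{j+4}$. Then $dX=\mu\,dt+F\,d\mathbf B$ generates a flow $\Phi_{s,t}$ of $C^j$ diffeomorphisms, whose inverses have bounded derivatives. Uniformly over bounded sets of rough paths,

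$$\big\|\Phi_{s,t}-\mathrm{id}-(t-s)\mu-FB_{s,t}-(DF\,F)\mathbb B_{s,t}\big\|_{C^j}\le C(t-s)^{3\alpha},\tag{2}$$

$$\|\Phi_{s,t}-\Phi'_{s,t}\|_{C^j}\le C\varrho_\alpha(\mathbf B,\mathbf B').\tag{3}$$

We add a further drift $\Lambda$ by the flow transformation [20]. A path $X$ *solves the equation with extra drift $\Lambda$* if $u\mapsto\Phi_{u,1}(X_u)$ is absolutely continuous with derivative $D\Phi_{u,1}(X_u)\Lambda(X_u)$. This is an ordinary differential equation. For smooth $\varphi$ and $s\le t$, the chain rule gives

$$\varphi(X_t)=\varphi(\Phi_{s,t}(X_s))+\int_s^tD(\varphi\circ\Phi_{u,t})(X_u)\,\Lambda(X_u)\,du.\tag{4}$$

### 3.3 Bessel processes

The Bessel process of dimension $3/2$ is the unique nonnegative solution of $dU=dw+dt/(4U)$ with locally integrable drift, where $w$ is a scalar Brownian motion. It has Brownian scaling and hits zero almost surely. When it starts at zero, its zero set is the closed range of a $1/4$-stable subordinator. This set has Hausdorff dimension $1/4$ in every initial interval [18, Chapter XI], [5].

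## 4 State-Dependent White Noises in Neural SDEs

This section defines the solvers, computes their hidden drift and states the theorems. Complete proofs are in the appendices.

### 4.1 Neural SDEs with $h(X_t)$

Throughout, $\mu:\mathbb R^n\to\mathbb R^n$, $\sigma:\mathbb R^n\to\mathbb R^{n\times m}$ and $h:\mathbb R^n\to\mathbb R$ are of class $C_b^\infty$, and $h$ takes values in a compact subset of $(0,1)$. Time and network parameters can be included as noiseless coordinates of the state. The formal equation is

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,B(dt,h(X_t)),\qquad X_0=x_0.\tag{5}$$

If $h$ depends only on time, this noise differs from the process $B_t(h(t))$ of [24] by the differentiable term $\int_0^t\partial_HB_s(h(s))h'(s)\,ds$.

Let $\delta=1/N$, $t_k=k\delta$, and

$$G_k(x)=\delta\mu(x)+\sigma(x)B_{t_k,t_{k+1}}(h(x)).$$

A solver is a recursion $X^\delta_{t_{k+1}}=\Psi_k(X^\delta_{t_k})$. We treat two of them.

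- **Euler:** $\Psi_k=\mathrm{id}+G_k$. Here we set $\lambda=1/2$.
- **Wong–Zakai:** $\Psi_k$ is the time-one flow of $G_k$. This solves (5) with the noise interpolated linearly in time. Here we set $\lambda=0$.

In both cases put $\vartheta=1/2-\lambda$. We also write

$$y=h-\tfrac12,\qquad g=\sigma^\top\nabla h,\qquad V=\frac{\sigma g}{\Gamma(1+y)^2},\qquad L=\log N.$$

### 4.2 The hidden drift

Suppose for now that the range of $h$ lies in a compact interval $J\subset(1/3,1)$. Write $K_i=K_{H_i}$ and $\Delta_\delta K=K(\cdot+\delta)-K$. Define

$$\mathcal C_\delta(H_1,H_2)=\frac1\delta\int_{-\delta}^1(K_1+\vartheta\Delta_\delta K_1)\,\Delta_\delta K_2\,dr-\frac12K_1(1)K_2(1),\tag{6}$$

$$\Lambda^\delta=\mathcal C_\delta(h,h)\sum_{i=1}^m(\sigma_i\cdot\nabla)\sigma_i+\partial_2\mathcal C_\delta(h,h)\,\sigma g,\tag{7}$$

where the $\sigma_i$ are the columns of $\sigma$. The first term of (7) is an Itô-type correction. The second is caused by the state dependence of $h$.

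Lemma 2 shows that $\Lambda^\delta=\Lambda_{L,\lambda}+O(\delta L)$, where

$$\Lambda_{L,\lambda}=\beta(y)V+e^{-2Ly}w_\lambda,\qquad\beta(y)=b(y)+\lambda v(y)Le^{-2Ly},\qquad b(y)=\frac{1-e^{-2Ly}}{4y}.\tag{8}$$

Here $v$ is smooth and positive, and $w_\lambda$ is a $C_b^\infty$ vector field that is affine in $\lambda$. Neither depends on $L$. As $L\to\infty$, the function $b(y)$ tends to $1/(4y)$ for $y>0$ and to $+\infty$ for $y\le0$.

### 4.3 Forming a renormalized equation

We regard $B_t$ as an element of a Sobolev space $E=W^{r,2}(J;\mathbb R^m)$ of high order, and put $F(x)e=\sigma(x)e(h(x))$. Lemma 1 constructs an adapted rough path $\mathbf B$ above $B$ by subtracting (6) from the iterated sums. From now on, $\Phi$ is the flow of

$$dX=\mu(X)\,dt+F(X)\,d\mathbf B.\tag{9}$$

The *corrected solver* $\widetilde X^\delta$ iterates $\Psi_k-\delta\Lambda^\delta$. We view it as a function of the initial state.

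**Theorem 1** (Corrected solvers and their derivatives)**.** *Assume $\inf h>1/3$. There is $\kappa>0$ such that, for both solvers and every $j$,*

$$\delta^{-\kappa}\max_{k\le N}\|\widetilde X^\delta_{t_k}-\Phi_{0,t_k}\|_{C^j}\longrightarrow0\quad\text{in probability}.$$

*If $g\equiv0$, the same holds for the uncorrected Wong–Zakai solver. Almost surely, every solution of (9) satisfies, at every $t<1$,*

$$X_{t+u}-X_t=\sigma(X_t)B_{t,t+u}(h(X_t))+o\big(u^{h(X_t)}\big),\qquad u\downarrow0.\tag{10}$$

Parameters are coordinates of the initial state, so the theorem covers the derivatives computed by back-propagation through the solver. This includes derivatives in the parameters of $h$. The case $g\equiv0$ contains all Hurst functions of the form $h(t;\theta)$.

By (10), the renormalized solution has the intended local noise. It also crosses $\{h=1/2\}$. If it starts there and $g(x_0)\neq0$, then $y(X_u)=g(x_0)\cdot W_u+o(u^{1/2})$ takes both signs immediately.

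### 4.4 Convergence analysis of the uncorrected solvers

We now drop the condition $\inf h>1/3$ and assume transversality.

**(T)** There is $\eta>0$ such that $|g|\ge\eta$ on $\{|y|\le\eta\}$.

No other ellipticity is needed. We may take $\eta\le1/300$. To define $F$ and $\Phi$, we replace $h$ by $\psi\circ h$, where $\psi$ is smooth and strictly increasing, equals the identity on $[1/2-\eta,1)$, and is at least $1/2-2\eta$. The solvers in the next theorem use the original $h$.

**Theorem 2** (The Brownian barrier)**.** *Assume (T) and $h(x_0)\ge1/2$. There is a continuous adapted process $X$, the same for both solvers, with the following properties.*

*(a) The error satisfies*

$$\max_{k\le N}|X^\delta_{t_k}-X_{t_k}|=O_{\mathbb P}\Big(\frac{(\log\log N)^2}{\log N}\Big).$$

*If $h(x_0)=1/2$, there is $c>0$ such that, for all large $N$, the error exceeds $c/\log N$ with probability at least $c$.*

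*(b) Almost surely, $h(X_t)\ge1/2$ for all $t$, and $\int_0^1y(X_t)^{-p}dt<\infty$ for every $p<3/2$. On every compact time interval where $h(X)>1/2$, the process solves (5) in the Young sense.*

*(c) Among continuous adapted processes with $X_0=x_0$, $y(X)\ge0$ and $\int_0^1y(X_t)^{-1}dt<\infty$, it is the only solution of*

$$dX=\mu(X)\,dt+F(X)\,d\mathbf B+\frac{V(X)}{4y(X)}\,dt.\tag{11}$$

The limit therefore does not depend on the coefficients in the rough region. Solvers of finite step size do penetrate that region, but the depth vanishes as the step is refined.

The proof compares the solver with equation (9) under the extra drift (8). The difficulty is stability as $L\to\infty$, because the Jacobian of this drift has size $b^2$. We show that its leading part is dissipative, so that errors grow at most like $\exp(C\int b^{5/4}dt)$. A martingale argument then bounds all exponential moments of $\int b^p\,dt$ for $p<3/2$, on events where the rough path is bounded.

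### 4.5 Behavior at the barrier

**Theorem 3** (A universal Bessel law)**.** *In the setting of Theorem 2, let $T$ be the first time at which $h(X_t)=1/2$.*

*(a) $T\to0$ in probability as $h(x_0)\downarrow1/2$.*

*(b) Almost surely on $\{T<1\}$, the set $\{t:h(X_t)=1/2\}$ has Hausdorff dimension $1/4$.*

*(c) Suppose $\mathbb P(T<1)>0$. Conditionally on $T<1$, the processes*

$$t\longmapsto\varepsilon^{-1}y\big(X_{(T+\varepsilon^2t/|g(X_T)|^2)\wedge1}\big)$$

*converge in law, locally uniformly as $\varepsilon\to0$, to the Bessel process of dimension $3/2$ started at zero.*

Away from the wall, $y(X)$ is driven by noise that is smoother than Brownian motion, so Itô calculus does not apply to it directly. Our proof constructs an Itô process that stays within $O(y^2)$ of it.

**Limitation** We use exact increments of (1) and do not analyze the sparse Gaussian process sampler of [24]. Theorems 2 and 3 do not cover a start inside $\{h<1/2\}$, or a wall on which $g$ vanishes. Theorem 1 does not cover exponents at or below $1/3$. All results concern the causal family (1), in which every exponent shares one Brownian motion.

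## 5 Conclusion

Letting the state choose the Hurst exponent creates a drift toward smoother noise. Under transversality, this drift confines the limit of the Euler and Wong–Zakai solvers to $\{h\ge1/2\}$ when they start there, and it produces a Bessel process of dimension $3/2$ at the boundary. For $\inf h>1/3$, subtracting (7) gives a model that can move between rough and smooth regimes and whose gradients converge. Starts in the rough region and exponents at or below $1/3$ remain to be understood.

## References

[1] A. Ayache and M. S. Taqqu. Multifractional processes with random exponent. *Publicacions Matemàtiques*, 2005.

[2] I. Bailleul. Flows driven by Banach space-valued rough paths. *Séminaire de Probabilités XLVI*, 2014.

[3] O. Barrière, A. Echelard, and J. Lévy Véhel. Self-regulating processes. *Electronic Journal of Probability*, 2012.

[4] C. Bayer, P. K. Friz, P. Gassiat, J. Martin, and B. Stemper. A regularity structure for rough volatility. *Mathematical Finance*, 2020.

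[5] J. Bertoin. Subordinators: examples and applications. In *Lectures on Probability Theory and Statistics*. Springer, 1999.

[6] Y. Bruned, I. Chevyrev, and P. K. Friz. Examples of renormalized SDEs. In *Stochastic Partial Differential Equations and Related Fields*. Springer, 2018.

[7] S. Cohen and R. Marty. Invariance principle, multifractional Gaussian processes and long-range dependence. *Annales de l'IHP Probabilités et Statistiques*, 2008.

[8] L. Coutin and A. Lejay. Sensitivity of rough differential equations: an approach through the Omega lemma. *Journal of Differential Equations*, 2018.

[9] M. Dehshiri, K. Martinez, and L. Viitasaari. Error analysis for learning fractional stochastic differential equations with applications in neural approximations. arXiv:2605.04168, 2026.

[10] A. Deya, M. Gubinelli, M. Hofmanová, and S. Tindel. One-dimensional reflected rough differential equations. *Stochastic Processes and their Applications*, 2019.

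[11] P. K. Friz and M. Hairer. *A Course on Rough Paths*. Second edition, Springer, 2020.

[12] P. Gassiat. Non-uniqueness for reflected rough differential equations. *Annales de l'IHP Probabilités et Statistiques*, 2021.

[13] F. A. Harang, M. Lagunas-Merino, and S. Ortiz-Latorre. Self-exciting multifractional processes. *Journal of Applied Probability*, 2021.

[14] S. Koch and A. Neuenkirch. The Mandelbrot–van Ness fractional Brownian motion is infinitely differentiable with respect to its Hurst parameter. *Discrete and Continuous Dynamical Systems B*, 2019.

[15] A. P. Kwossek, A. Neuenkirch, and D. J. Prömel. Stochastic differential equations driven by fractional Brownian motion: dependence on the Hurst parameter. arXiv:2504.04860, 2025.

[16] Y. Liu and S. Tindel. First-order Euler scheme for SDEs driven by fractional Brownian motions: the rough case. *Annals of Applied Probability*, 2019.

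[17] R.-F. Peltier and J. Lévy Véhel. Multifractional Brownian motion: definition and preliminary results. INRIA research report, 1995.

[18] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Third edition, Springer, 1999.

[19] A. Richard, E. Tanré, and S. Torres. Penalisation techniques for one-dimensional reflected rough differential equations. *Bernoulli*, 2020.

[20] S. Riedel and M. Scheutzow. Rough differential equations with unbounded drift term. *Journal of Differential Equations*, 2017.

[21] S. Saks. *Theory of the Integral*. Second edition, 1937.

[22] M. Savov and B. Toaldo. Semi-Markov processes, integro-differential equations and anomalous diffusion-aggregation. *Annales de l'IHP Probabilités et Statistiques*, 2020.

[23] S. Stoev and M. S. Taqqu. How rich is the class of multifractional Brownian motions? *Stochastic Processes and their Applications*, 2006.

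[24] A. Tong, T. Nguyen-Tang, T. Tran, and J. Choi. Learning fractional white noises in neural stochastic differential equations. In *NeurIPS*, 2022.

## Appendix A: The renormalized equation

In all appendices, $\tau=t-s$.

Taking the order of $E$ large makes $F$ as smooth as required. By Fourier expansion of a smooth extension, the projective norm of a function on $J^2$ is bounded by a Sobolev norm of sufficiently high order. It therefore suffices to estimate each derivative in $(H_1,H_2)$, uniformly on $J^2$.

### A.1 The lift

Let $B^\delta$ be the linear interpolation of $B$ on the grid, and put

$$\mathbb B^\delta_{s,t}=\int_s^tB^\delta_{s,u}\otimes dB^\delta_u-\lambda\delta\int_s^t\dot B^\delta_u\otimes\dot B^\delta_u\,du-\tau\,\mathcal C_\delta I_m.$$

Then $\mathbf B^\delta=(B^\delta,\mathbb B^\delta)$ satisfies Chen's relation. For grid points $s<t$,

$$\mathbb B^\delta_{s,t}=\sum_{s\le t_k<t}(B_{s,t_k}+\vartheta B_{t_k,t_{k+1}})\otimes B_{t_k,t_{k+1}}-\tau\,\mathcal C_\delta I_m.\tag{12}$$

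**Lemma 1.** *Let $1/3<\alpha<\min(1/2,\min J)$. There are $\kappa_0>0$ and an adapted $\alpha$-Hölder rough path $\mathbf B$ with $\mathbb E\varrho_\alpha(\mathbf B^\delta,\mathbf B)\le C\delta^{\kappa_0}$. The values $\mathbb B_{s,t}(H_1,H_2)$ depend neither on $\lambda$ nor on $J$.*

*Proof.* Choose $\alpha<\alpha_0<\min(1/2,\min J)$ and put $\nu=1/2-\alpha_0$. Then

$$|\partial_H^j\partial_r^iK_H(r)|\le C_{i,j}\,r^{\alpha_0-1/2-i},\qquad0<r\le2.\tag{13}$$

In particular, every $\partial_H^jB_{s,t}(H)$ has $L^2$ norm at most $C\tau^{\alpha_0}$. We treat the centered part and the mean of (12) separately.

*The centered part.* This is a double Wiener integral. Its variance is at most twice the variance obtained by driving the two factors with independent Brownian motions. So let $Y$ and $Z$ be independent scalar processes, each distributed as a component of some $\partial_H^jB(H)$.

For a step function $f$ supported in $[0,1]$, the Wiener integrand of $\int f\,dB(H)$ is a restriction of the function obtained from $f$ by the Fourier multiplier $(-i\omega)^{1/2-H}$. Derivatives in $H$ add powers of a logarithm. At low frequencies we use $|\hat f|\le C\|f\|_{L^2}$ and $\max J<1$. This gives

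$$\mathbb E\Big|\int f\,dZ\Big|^2\le C\|f\|_{W^{\nu,2}}^2\le C\|f\|_{L^2}^2+C\int_0^1\|\Delta_uf\|_{L^2}^2\,\frac{du}{u^{1+2\nu}},$$

and the integral extends by continuity.

Take $f=\mathbb 1_{[s,t]}Y_{s,\cdot}$. For grid points $s<t$, let $f^\delta$ equal $Y_{s,t_k}+\vartheta Y_{t_k,t_{k+1}}$ on each cell $[t_k,t_{k+1})\subset[s,t]$, and zero elsewhere. Treating separately the points within distance $u$ of a jump, and using $2\alpha_0<1$, we obtain

$$\mathbb E\|\Delta_uf\|_{L^2}^2\le C\tau(u\wedge\tau)^{2\alpha_0},\qquad\mathbb E\|\Delta_u(f-f^\delta)\|_{L^2}^2\le C\tau(u\wedge\delta)^{2\alpha_0}.$$

The expected squared $L^2$ norms of $f$ and $f-f^\delta$ obey the same bounds with $u=1$. Since $\alpha_0>\nu$,

$$\Big\|\int f\,dZ\Big\|_2\le C\tau^{2\alpha_0},\qquad\Big\|\int(f-f^\delta)\,dZ\Big\|_2\le C\tau^{1/2}\delta^{2\alpha_0-1/2}.$$

We define the centered part of $\mathbb B_{s,t}$ as the double Wiener integral with the kernel of $\int f\,dZ$.

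*The mean.* The mean of (12) is $I_m$ times

$$\frac\tau2K_1(1)K_2(1)-\sum_{s\le t_k<t}\int_{t_k}^1(K_1+\vartheta\Delta_\delta K_1)\Delta_\delta K_2\,dr-\int_0^sK_1\Delta_\tau K_2\,dr.$$

We define the mean of $\mathbb B_{s,t}$ by replacing the sum with $\int_s^t\int_u^1K_1K_2'\,dr\,du$. By (13), the result is $O(\tau^{2\alpha_0})$. Also by (13), the replacement costs $O(\delta^{2\alpha_0}(1+k)^{2\alpha_0-2})$ on cell $k$, and hence $O(\delta^{2\alpha_0})$ in total. The same estimates hold for all derivatives in $(H_1,H_2)$.

The last integral in the mean is the covariance of components of $B_s(H_1)$ and $B_{s,t}(H_2)$, and the other terms are additive in $[s,t]$. Together with linearity of the centered part, this gives Chen's relation for $\mathbf B$.

*Conclusion.* Inside one cell, $\|\mathbb B^\delta_{s,t}\|_2\le C(\tau/\delta)\delta^{2\alpha_0}\le C\tau^{2\alpha_0}$. Chen's relation now gives two estimates for all $s<t$. Levels one and two of both lifts are bounded in $L^2$ by $C\tau^{\alpha_0}$ and $C\tau^{2\alpha_0}$. Their differences are bounded in $L^2$ by $C\delta^{2\alpha_0-1/2}$. Interpolation, Gaussian hypercontractivity and the Kolmogorov criterion for rough paths [11, Theorems 3.1 and 3.3] finish the proof. ∎

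### A.2 The counterterm

**Lemma 2.** *We have $(DF\,F)(\mathcal C_\delta I_m)=\Lambda^\delta=\Lambda_{L,\lambda}+O(\delta L)$, uniformly on $\mathbb R^n$.*

*Proof.* The chain rule gives

$$(DF\,F)(e\otimes\tilde e)=\sum_{i,j}e^i(h)\big[\tilde e^j(h)(\sigma_i\cdot\nabla)\sigma_j+\partial_H\tilde e^j(h)\,g_i\sigma_j\big],$$

which proves the first identity.

Put $y_i=H_i-1/2$, $Y=y_1+y_2<1$ and $\gamma_i=1/\Gamma(1+y_i)$. Let

$$\phi(u)=(u_+^{y_1}+\vartheta\Delta_1u_+^{y_1})\,\Delta_1u_+^{y_2},$$

where the powers vanish for $u\le0$. Substituting $r=\delta u$ in (6) gives $\mathcal C_\delta=\gamma_1\gamma_2\big(\delta^Y\int_{-1}^N\phi-\frac12\big)$. For $u\ge1$ we have $\phi(u)=y_2u^{Y-1}+O(u^{Y-2})$. Hence

$$A(y_1,y_2)=\int_{-1}^\infty\big(\phi(u)-y_2u^{Y-1}\mathbb 1\{u>1\}\big)du-\frac12$$

is smooth in $(y_1,y_2)$ and affine in $\lambda$, and

$$\mathcal C_\delta=\gamma_1\gamma_2\Big[\frac{y_2-y_1}2\cdot\frac{1-\delta^Y}Y+A\,\delta^Y\Big]+O(\delta).\tag{14}$$

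The first derivatives of the error are $O(\delta L)$.

On the diagonal, $\phi=\frac12\Delta_1u_+^{2y}-\lambda(\Delta_1u_+^y)^2$. The first term telescopes, so

$$A(y,y)=-\lambda v(y),\qquad v(y)=\int_{-1}^\infty(\Delta_1u_+^y)^2du>0.$$

Differentiating (14) in $y_2$ on the diagonal gives

$$\partial_2\mathcal C_\delta=\frac{b(y)+\lambda v(y)Le^{-2Ly}}{\Gamma(1+y)^2}+\partial_2(\gamma_1\gamma_2A)\,e^{-2Ly}+O(\delta L).$$

Insert this in (7), and collect the remaining multiples of $e^{-2Ly}$ into $w_\lambda$. ∎

### A.3 Proof of Theorem 1

Let $\Phi^\delta$ be the flow driven by $\mathbf B^\delta$. We work on an event where both rough paths have bounded norm. Taylor's formula gives, in $C^j$,

$$\Psi_k=\mathrm{id}+\delta\mu+FB_{t_k,t_{k+1}}+\vartheta(DF\,F)B_{t_k,t_{k+1}}^{\otimes2}+O(\delta^{3\alpha}).$$

By (2), (12) and Lemma 2,

$$\Psi_k=\Phi^\delta_{t_k,t_{k+1}}+\delta\Lambda^\delta+O(\delta^{3\alpha})\quad\text{in }C^j.\tag{15}$$

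Now write

$$\widetilde X^\delta_{t_k}-\Phi^\delta_{0,t_k}=\sum_{i<k}\Big[\Phi^\delta_{t_{i+1},t_k}\circ(\Psi_i-\delta\Lambda^\delta)-\Phi^\delta_{t_{i+1},t_k}\circ\Phi^\delta_{t_i,t_{i+1}}\Big]\circ\widetilde X^\delta_{t_i}.$$

As long as the earlier errors are at most one in $C^j$, each summand is $O(\delta^{3\alpha})$ in $C^j$. By induction, the total is $O(\delta^{3\alpha-1})$. Lemma 1 and (3) give the first claim for any $\kappa<\min(\kappa_0,3\alpha-1)$.

For $\lambda=0$,

$$2\mathcal C_\delta(H,H)=\delta^{-1}\int_1^{1+\delta}K_H^2\,dr-K_H(1)^2,$$

which is $O(\delta)$ with all its derivatives. If also $g\equiv0$, then $\delta\Lambda^\delta$ is absorbed by the error in (15). This proves the second claim.

Finally, $(DF\,F)(X_t)\mathbb B_{t,t+u}$ involves only $\mathbb B$ and $\partial_2\mathbb B$ at $(H,H)$, where $H=h(X_t)$. Apply Lemma 1 to all compact intervals in $(1/3,1)$ with rational endpoints. It shows that this term is $O(u^{2\alpha'})$ for every $\alpha'<\min(H,1/2)$. Since $\min(2H,1)>H$, estimate (2) yields (10). ∎

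## Appendix B: The barrier

We use the modified $h$ of §4.4, and remove the modification in §B.4. Take $J$ containing $1/2$, and fix

$$\alpha=0.49,\qquad q=1.05,\qquad p\in[5/4,3/2).$$

Let $\Omega_R$ be the event that $\mathbf B$ has norm at most $R$. Pathwise estimates are made on $\Omega_R$, for $L$ large in terms of $R$. Constants may depend on $R$ and $p$, but not on $L$, $\lambda$ or the starting point.

We let $L$ and $\lambda\in[0,1/2]$ vary continuously and abbreviate $\Lambda=\Lambda_{L,\lambda}$. Let $\Theta_{s,t}$ be the flow with extra drift $\Lambda$. It is global and adapted, because $\Lambda\in C_b^\infty$ for each $L$. In §B.1–B.3, $X$ denotes a trajectory of $\Theta$, and $y_u,b_u$ denote values along it.

### B.1 Local scale and confinement

We have $b=\frac12\int_0^Le^{-2uy}du$, and $1/b=2y(1+\coth Ly)$ has slope in $(0,4)$. With $z=Ly$:

- for $z\ge0$, $b/L\asymp(1+z)^{-1}$, $|b'|/L^2\asymp(1+z)^{-2}$ and $b''/L^3\asymp(1+z)^{-3}$;
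- for $z\le0$, all three ratios are comparable to $e^{2|z|}/(1+|z|)$.

It follows that

$$b\ge c,\qquad-4b^2\le b'\le0,\qquad|b'|\le2Lb,\qquad|b''|\le Cb^3,\tag{16}$$

$$(1+L|y|)e^{-2Ly}\le C\min\big\{(b/L)^q,\ (b/L)^2,\ (1+Ly_-)^2L^{-2}|b'|\big\}.\tag{17}$$

Consequently, for large $L$,

$$|\Lambda|\le Cb^q,\qquad-Cb^2\le\beta'\le b',\qquad D\Lambda=\beta'\,V\nabla h^\top+O(b^q).\tag{18}$$

On the set $\{b\le2L^2\}$ we also have

$$Ly_-\le C\log L,\qquad|y|\le Cb^{-1/3},\qquad e^{-2Ly}=1-4yb\le Cb^{2/3}.\tag{19}$$

For a small constant $c_*>0$, call $[s,t]$ a *step* if $\tau\le c_*b_s^{-9/4}$. The step is *full* if equality holds. On a step,

$$|X_u-X_s|\le C\tau^\alpha\le Cb_s^{-1.1},\qquad\tfrac12b_s\le b_u\le2b_s,\qquad|b_u-b_s|\le Cb_s^{0.9}.\tag{20}$$

Indeed, while $b_u\le2b_s$, formula (4) bounds the displacement by $C(\tau^\alpha+\tau b_s^q)\le C\tau^\alpha$. Since $1/b$ is Lipschitz, $|1/b_u-1/b_s|\le Cc_*^\alpha b_s^{-1.1}$. For every sufficiently small $c_*$, continuity closes the argument.

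**Lemma 3.** *A trajectory that starts in $\{y\ge0\}$ stays in $\{b\le L^2\}$.*

*Proof.* Initially $b\le L/2$. If the claim fails, there is an interval on which $b$ passes from $L^2/2$ to $L^2$ while staying between these values. By (16), $y$ decreases by at least $(\log2)/(2L)$ over this interval.

On a subinterval of length $\tau\le L^{-3}$, apply (4) with $\varphi=h$. By (T) and (19), the integrand is at least $\beta(c-C\tau^\alpha)-Cb^{2/3}\ge c'L^2$. So $y$ increases by at least $c'L^2\tau-C\tau^\alpha$. This is positive when $\tau=L^{-3}$, and it is always at least $-CL^{-3\alpha}$.

Divide the interval into pieces of length $L^{-3}$ and one remainder. The total decrease is then at most $CL^{-3\alpha}=o(1/L)$, a contradiction. ∎

### B.2 Stability

**Lemma 4.** *Let $X$ stay in $\{b\le2L^2\}$. Let $\xi$ be its derivative with respect to a parameter on which the initial point and $\Lambda$ depend smoothly. Suppose that, along $X$, the parameter derivative of $\Lambda$ has the form $rV+r_1$, with*

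$$|r|\le a|\beta'|,\qquad|r_1|\le ab^q$$

*for a constant $a\ge0$. Then*

$$|\xi_t|\le C(|\xi_s|+a)\exp\Big(C\int_s^tb_u^p\,du\Big).$$

*Proof.* Let $\chi$ be a smooth cutoff that equals one on $[-\eta/2,\eta/2]$ and is supported in $[-\eta,\eta]$. Put

$$Q=I-\chi(y)\frac{V\nabla h^\top}{\nabla h\cdot V},\qquad\mathcal N_x(\zeta)=\max\{|\nabla h(x)\cdot\zeta|,a\}+|Q(x)\zeta|.$$

By (T), $Q$ is bounded and Lipschitz, and $\mathcal N_x(\zeta)\asymp|\zeta|+a$.

First suppose that $[s,t]$ is a step. Put $x=X_s$ and $\zeta_u=D\Phi_{u,t}(X_u)\xi_u$. Differentiate the ordinary differential equation for $\Phi_{u,t}(X_u)$ in the parameter. Replacing $D\Phi_{u,t}$ and its inverse by $I$, and freezing $V$ and $\nabla h$ at $x$, costs at most $Cb^2\tau^\alpha(|\zeta|+a)$. The terms containing $D^2\Phi$ cost at most $Cb^q|\zeta|$. By (18) and (20),

$$\dot\zeta_u=V(x)\big(\beta'_u\,\nabla h(x)\cdot\zeta_u+r_u\big)+O\big(b_u^q(|\zeta_u|+a)\big).$$

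If $|y(x)|\le\eta/2$, the main term does not increase $\mathcal N_x(\zeta)$. It leaves $Q(x)\zeta$ unchanged, because $Q(x)V(x)=0$. It cannot increase $|\nabla h(x)\cdot\zeta|$ when this exceeds $a$, because $\nabla h\cdot V>0$, $\beta'\le0$ and $|r|\le a|\beta'|$.

If $y(x)>\eta/2$, then $b$ is bounded on the step, and the main term can be absorbed in the error. The case $y(x)<-\eta/2$ is excluded by (19).

Gronwall's inequality and the changes of coordinates at both ends now give

$$\mathcal N_{X_t}(\xi_t)\le\mathcal N_{X_s}(\xi_s)\exp\Big(C\tau^\alpha+C\int_s^tb_u^q\,du\Big).$$

On a full step, $\tau^\alpha\le C\tau b_s^{1.15}\le C\int_s^tb_u^p\,du$. A general interval consists of finitely many full steps and at most one further step. Multiplying the estimates proves the lemma. ∎

### B.3 Time spent near the barrier

**Lemma 5.** *Let $X$ start at a deterministic time $s_0$ from an $\mathcal F_{s_0}$-measurable point of $\{y\ge0\}$. For every $A>0$,*

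$$\mathbb E\Big[\mathbb 1_{\Omega_R}\exp\Big(A\int_{s_0}^1b_u^p\,du\Big)\,\Big|\,\mathcal F_{s_0}\Big]\le C_A.$$

*Proof.* Define stopping times by $s_{k+1}=s_k+\tau_k$, where $\tau_k=c_*b_{s_k}^{-9/4}$. Keep only the steps with $s_{k+1}\le1$. This condition is $\mathcal F_{s_k}$-measurable, and for each $L$ the number of steps is bounded. Here $c_*$ may be smaller than in Lemma 4, and the constants $C$ may depend on it.

Consider one such step on $\Omega_R$, with $y,b,g$ evaluated at its start. Lemma 3 makes (19) available. Since $B(1/2)=W$ and $B$ is $\alpha$-Hölder with values in $C^1(J)$, estimate (2) gives

$$h(\Phi_{s,t}(X_s))-h(X_s)=g\cdot W_{s,t}+O(|y|\tau^\alpha+\tau^{2\alpha}).\tag{21}$$

By (19), the error is $O(\tau b^{0.9})$. By (19), (20) and $\beta\ge b$, we have $\nabla h\cdot\Lambda\ge|g|^2b-Cb^{0.9}$ throughout the step. Thus (4) yields

$$y_t-y_s=g\cdot W_{s,t}+\tau d,\qquad|g|^2b-Cb^{0.9}\le d\le Cb^q.$$

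Let $f(y)=\int_0^yb(z)^{p-1}dz$. By (16), $|f''|\le Cb^p$, $|f'''|\le Cb^{p+1}$, and

$$bf'+\tfrac12f''\ge(3-2p)\,b^p.\tag{22}$$

Expand $f$ to second order. Replacing $(y_t-y_s)^2$ by $(g\cdot W_{s,t})^2$ costs at most $C\tau^{1+\alpha}b^{p+q}$. The cubic remainder is at most $C\tau^{3\alpha}b^{p+1}$. Both are $O(\tau b^{p-0.05})$, because $\frac94\alpha>1.1$ and $\frac94(3\alpha-1)>1.05$. Put

$$\Delta M=f'\,g\cdot W_{s,t}+\tfrac12f''\big((g\cdot W_{s,t})^2-|g|^2\tau\big).$$

By (22), (T), and the boundedness of $b$ on $\{y>\eta\}$,

$$f(y_t)-f(y_s)\ge\Delta M+\tau(c_1b^p-C),\qquad c_1=\tfrac12(3-2p)\eta^2.$$

The function $f$ is nonnegative at the starting point. It is bounded above uniformly in $L$, since $b\le1/(4y)$ for $y>0$. Summing over the steps gives, on $\Omega_R$,

$$c_1S\le C-M,\qquad S=\sum_k\tau_kb_{s_k}^p,\qquad M=\sum_k\Delta M_k.\tag{23}$$

The variables $\Delta M_k$ are defined on the whole probability space. Given $\mathcal F_{s_k}$, each has the form $a_1G+a_2(G^2-1)$ with $G$ standard normal, where

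$$a_1^2+a_2^2\le C_0\tau_kb_{s_k}^{2p-2},\qquad|a_2|\le C_0c_*,$$

and $C_0$ does not depend on $c_*\le1$. Given $A'>0$, choose $c_*$ so small that $A'|a_2|\le1/8$. The Gaussian moment generating function then gives

$$\mathbb E\Big[\exp\Big(-A'M-CA'^2\sum_k\tau_kb_{s_k}^{2p-2}\Big)\,\Big|\,\mathcal F_{s_0}\Big]\le1.$$

Since $2p-2<p$, we have $CA'^2b^{2p-2}\le\frac12A'c_1b^p+C_{A'}$. With (23), this bounds $\mathbb E[\mathbb 1_{\Omega_R}e^{A'c_1S/2}\mid\mathcal F_{s_0}]$. Finally, (20) gives $\int_{s_0}^1b^p\le2^pS+C$, and $A'$ is arbitrary. ∎

### B.4 Proof of Theorem 2

**Step 1: construction of the limit.** Let $X^{L,\lambda}_t=\Theta_{0,t}(x_0)$. We have

$$\partial_L\Lambda=(\partial_L\beta)V-2ye^{-2Ly}w_\lambda,\qquad|\partial_L\beta|\le C(1+L|y|)e^{-2Ly},$$

$$\partial_\lambda\Lambda=vLe^{-2Ly}V+e^{-2Ly}\partial_\lambda w_\lambda.$$

By (17)–(19) and Lemma 3, Lemma 4 applies to these derivatives with $a=C(\log L)^2/L^2$ and $a=C(\log L)^2/L$, respectively. Lemma 5 gives

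$$\mathbb E\,\mathbb 1_{\Omega_R}\|\partial_LX^{L,\lambda}\|_\infty\le C\frac{(\log L)^2}{L^2},\qquad\mathbb E\,\mathbb 1_{\Omega_R}\|\partial_\lambda X^{L,\lambda}\|_\infty\le C\frac{(\log L)^2}L.$$

The first bound is integrable in $L$, and $\mathbb P(\Omega_R)\to1$. Hence $X^{L,0}$ converges uniformly, almost surely, to a continuous adapted process $X$. Moreover,

$$\mathbb E\,\mathbb 1_{\Omega_R}\|X^{L,\lambda}-X\|_\infty\le C(\log L)^2/L.\tag{24}$$

**Step 2: comparison with the solver.** Take $L=\log N$. Fix $\kappa_1\in(0,\min(\kappa_0,1))$ and restrict to the event $\varrho_\alpha(\mathbf B^\delta,\mathbf B)\le\delta^{\kappa_1}$, whose probability tends to one.

Within distance $L^{-3}$ of $X^{L,\lambda}_u$, the function $b$ changes by a factor of at most two. Apply Lemma 4 with $a=0$ to the trajectories starting in a ball around $X_s^{L,\lambda}$, up to the first time one of them leaves this tube. By Lemma 5, the resulting bound on $D\Theta$ is at most $L$, outside an event of probability $o(1)$ that does not depend on $s$. Trajectories starting within distance $L^{-5}$ then cannot leave the tube. Therefore

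$$|D\Theta_{s,t}(x)|\le L\quad\text{whenever }s\le t\text{ and }|x-X^{L,\lambda}_s|\le L^{-5}.\tag{25}$$

Divide the grid into windows of length $\ell\asymp\delta^{\kappa_1/2}$, the last possibly shorter. Consider a window that starts at $s$ with $x=X^\delta_s$ in the ball of (25). Telescoping (15) gives, for grid times $t$ in the window,

$$X^\delta_t=\Phi^\delta_{s,t}(x)+\sum_{s\le t_k<t}\big(I+O(\ell^\alpha)\big)\big(\delta\Lambda(X^\delta_{t_k})+O(\delta^{3\alpha})\big).$$

In the tube, $|\Lambda|+|D\Lambda|\le CL^4$. By induction, the solver moves by $O(\ell^\alpha)$ during the window. By (3) and (4), both $X^\delta_t$ and $\Theta_{s,t}(x)$ equal

$$\Phi_{s,t}(x)+\tau\Lambda(x)+O\big(\delta^{\kappa_1}+L^4\ell^{1+\alpha}+\ell\delta^{3\alpha-1}\big).$$

They therefore differ by at most $\ell\delta^{\kappa_2}$ for some $\kappa_2>0$. Transport these defects by $\Theta$ and add them, using (25). Induction over the windows gives

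$$\max_k|X^\delta_{t_k}-X^{L,\lambda}_{t_k}|\le2L\delta^{\kappa_2}.\tag{26}$$

The induction closes because this bound is $o(L^{-5})$.

By Lemma 3, (19) and (26), the solver stays in $\{y>-\eta/2\}$. So do the curves followed within Wong–Zakai steps, which have length $O(\delta^\alpha)$. The solver thus agrees with the one for the original $h$. Now (24) and (26) prove the upper bound in (a).

**Step 3: the lower bound.** Let $y(x_0)=0$ and $\tau=L^{-2}$. On $\{y\ge-2/L\}$ we have $|\Lambda|\le C_0L$, with $C_0$ independent of $R$. If $X^{L,\lambda}$ stays in this set until time $\tau$, then (4) and (21) give

$$y(X^{L,\lambda}_\tau)\le g(x_0)\cdot W_\tau+C_1/L+o(1/L),$$

with $C_1$ also independent of $R$. This is impossible when $g(x_0)\cdot W_\tau\le-(C_1+3)/L$. That event has a positive probability which does not depend on $L$ or $R$.

Take $R$ large and use (26). With probability bounded below, the solver reaches $\{y\le-1/L\}$. On the other hand, $y(X)\ge0$ by Lemma 3 and (19). Since $h$ is Lipschitz, this completes (a).

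**Step 4: the limiting equation.** For every $t$, the value $b(y(X^{L,0}_t))$ tends to $1/(4y(X_t))\in(0,\infty]$. Fatou's lemma and Lemma 5 give $\int_0^1y(X_t)^{-p}dt<\infty$. In particular, $y(X_t)>0$ for almost every $t$.

Fatou's lemma also shows that, almost surely, $\int_0^1b(y(X^{L,0}_t))^pdt$ is bounded along some sequence $L\to\infty$. Along that sequence, $\Lambda_{L,0}(X^{L,0})$ is bounded in $L^{p/q}(0,1)$. It converges almost everywhere to $\Lambda_\infty(X)$, where $\Lambda_\infty=V/(4y)$. Hence it converges in $L^1$, and $X$ solves (11).

For $H_1,H_2>1/2$, formula (14) shows that $\mathcal C_\delta$ converges, with its first derivatives, to

$$\mathcal C_0=\gamma_1\gamma_2\frac{y_2-y_1}{2(y_1+y_2)},\qquad\text{and}\qquad(DF\,F)(\mathcal C_0I_m)=\Lambda_\infty.$$

By (12), $\mathbb B_{s,t}+\tau\mathcal C_0I_m$ is then the Young iterated integral. On a compact interval where $y(X)>0$, estimates (2) and (4) therefore give

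$$X_{s,t}=\tau\mu(X_s)+\sigma(X_s)B_{s,t}(h(X_s))+O(\tau^{1+\varepsilon})$$

for some $\varepsilon>0$. This is (5) in the Young sense, and (b) is proved.

**Step 5: uniqueness.** Let $X'$ be another solution as in (c), and take $\lambda=0$. Variation of constants for the transformed ordinary differential equations gives

$$X'_t-X^{L,0}_t=\int_0^tD\Theta_{u,t}(X'_u)\,(\Lambda_\infty-\Lambda_{L,0})(X'_u)\,du.$$

Since $X'$ is adapted, Lemmas 3–5 give $\mathbb E[\mathbb 1_{\Omega_R}|D\Theta_{u,t}(X'_u)|\mid\mathcal F_u]\le C$. Let $S_j$ be the first time at which $\int_0^\cdot y(X'_u)^{-1}du$ reaches $j$, capped at one. Then

$$\mathbb E\big[\mathbb 1_{\Omega_R}\mathbb 1\{t\le S_j\}\,|X'_t-X^{L,0}_t|\big]\le C\,\mathbb E\int_0^{S_j}|\Lambda_\infty-\Lambda_{L,0}|(X'_u)\,du.$$

On $\{y>0\}$, the integrand tends to zero and is at most $C/y$. The right side thus tends to zero by dominated convergence. Letting $j$ and $R$ tend to infinity gives $X'=X$. ∎

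## Appendix C: The Bessel law

Now $X$ is the limit process, $y_t=y(X_t)$ and $g_t=g(X_t)$. We keep $\alpha=0.49$. In this appendix, $C$ denotes a finite random variable that is bounded in probability, uniformly over starting points in $\{y\ge0\}$.

**Lemma 6.** *There is a continuous adapted process $\rho$ with $\rho_0=y_0$ such that*

$$|\rho_t-y_t|\le Cy_t^2,\qquad d\rho_t=g_t\cdot dW_t+\frac{|g_t|^2}{4y_t}\,dt+\theta_t\,dt,\qquad|\theta_t|\le Cy_t^{-1/4}.$$

*Proof.* We first show that $X$ is $\alpha$-Hölder. Put $I_{s,t}=\int_s^ty_u^{-1}du$. For $\tau\le1/C$, formula (4) and (T) give

$$cI_{s,t}-C\tau^\alpha\le y_t-y_s\le C(I_{s,t}+\tau^\alpha).$$

If $y_t>y_s+\sqrt\tau$, let $s'$ be the last time before $t$ at which $y=y_s+\sqrt\tau$. Then $I_{s',t}\le\sqrt\tau$, so the upper bound on $[s',t]$ gives $y_t-y_s\le C\tau^\alpha$. In either case, the lower bound gives $I_{s,t}\le C\tau^\alpha$. By (4), $|X_{s,t}|\le C\tau^\alpha$. Both bounds extend to all $s<t$ by subdivision.

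Define

$$e_t=y_t-y_0-\int_0^tg_u\cdot dW_u-\int_0^t\frac{|g_u|^2}{4y_u}\,du.$$

Stop $X$ when its Hölder seminorm exceeds a fixed level. The Burkholder–Davis–Gundy inequality then bounds each moment norm of $\int_s^t(g_u-g_s)\cdot dW_u$ by a constant times $\tau^{\alpha+1/2}$. Since $\alpha+1/2>2\alpha$, the chaining argument of [11, Theorem 3.1] bounds this integral pathwise by $C\tau^{2\alpha}$. Combine this with (4), (21), the bound on $I_{s,t}$, and $\Gamma(1+y)^{-2}=1+O(y)$. We obtain

$$|e_t-e_s|\le C(y_t\tau^\alpha+\tau^{2\alpha}).\tag{27}$$

Next we average $e$ over its recent past. If $y_t=0$, put $\bar e_t=e_t$. Otherwise put $\bar e_t=\int e\,d\pi_t$, where $\pi_t$ is the probability measure on $[0,t]$ given by

$$\pi_t[0,s]=\exp\Big(-\int_s^ty_u^{-9/4}du\Big).$$

Because $9\alpha/4>1$, the integral diverges when $s$ reaches a zero of $y$. The process $\bar e$ is adapted. On $\{y>0\}$ it is $C^1$, with derivative $\theta=y^{-9/4}(e-\bar e)$.

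Let $u_*=(y_t/C)^{1/\alpha}$, so that $y_s\le2y_t$ when $t-s\le u_*$. Under $\pi_t$, the variable $(t-s)\wedge u_*$ is stochastically dominated by an exponential variable of mean $(2y_t)^{9/4}$. Also,

$$\pi_t(t-s>u_*)\le\exp\big(-y_t^{1/\alpha-9/4}/C\big)\le Cy_t^2.$$

Now (27) gives $|e_t-\bar e_t|\le Cy_t^2$. Hence $\bar e$ is continuous and $|\theta|\le Cy^{-1/4}$.

It remains to exclude singular growth of $\bar e$ on the null set $Z=\{t:y_t=0\}$. A dyadic interval of length $\ell$ that meets $Z$ contributes at least $\ell^{1-\alpha}/C$ to $I_{0,1}$. So there are at most $C\ell^{\alpha-1}$ such intervals. By (27), $e$ is $2\alpha$-Hölder on $Z$. The set $\bar e(Z)=e(Z)$ therefore has measure at most $C\ell^{3\alpha-1}$, which tends to zero.

Thus $\bar e$ is continuous, maps null sets to null sets, and has an integrable derivative almost everywhere. Such a function is absolutely continuous [21, Chapter IX]. The process $\rho=y-e+\bar e$ has the required properties. ∎

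**Proof of Theorem 3.** Let $S$ be a stopping time with $y_S=0$ on $\{S<1\}$. On the set where $y>0$ and $|\rho-y|\le y/2$, put

$$\tilde\theta=\theta+\tfrac14|g|^2\big(y^{-1}-\rho^{-1}\big),$$

and put $\tilde\theta=0$ elsewhere. Then $|\tilde\theta|\le Cy^{-1/4}$, so $\int_s^t\tilde\theta^2\le C\tau^{1/2}$.

Let $S'$ be the first time after $S$, capped at one, at which

$$|\rho-y|>y/2,\qquad\text{or}\qquad y>\eta,\qquad\text{or}\qquad\int_S^\cdot\tilde\theta^2>1.$$

Lemma 6 and the Hölder continuity of $y$ give $S'\ge(S+1/C)\wedge1$, with one $C$ for all $S$. On $[S,S']$, the processes $\rho$ and $y$ have the same zeros, and

$$d\rho=g\cdot dW+\frac{|g|^2}{4\rho}\,dt+\tilde\theta\,dt.$$

Here $|g|\ge\eta$. Girsanov's theorem therefore removes $\tilde\theta$, and both the density and its inverse have second moments bounded in terms of $\eta$. Under the new measure, the bi-Lipschitz time change $\int_S^\cdot|g|^2du$ turns $\rho$ into a stopped Bessel process of dimension $3/2$.

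For (b), take $S=T\wedge1$ to obtain the lower bound on the dimension. For the upper bound, let $S$ run over the first zeros after rational times, capped at one. The countably many intervals $[S,S']$ cover $Z$, so §3.3 applies.

For (c), take $S=T\wedge1$. On $[T,T+O(\varepsilon^2)]$, the Girsanov density tends to one in $L^1$, and $|g|^2/|g_T|^2\to1$ uniformly. Also, $|\rho-y|\le C\varepsilon^{4\alpha}=o(\varepsilon)$ on that interval. Brownian scaling of the Bessel process proves the claim.

For (a), use the same construction from $S=0$, where $\rho_0=y_0>0$. With probability tending to one as $y_0\to0$, we have $S'\ge y_0$. A Bessel process of dimension $3/2$ started at $y_0$ hits zero in time $O_{\mathbb P}(y_0^2)$. The second moment bounds on the densities transfer this to the original measure. Hence $\mathbb P(T\le y_0)\to1$. ∎
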